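# Tight Bounds for Reducing the p-Centdian Problem to a Demand-Independent Random Tree

Claude

*Autonomous unpublished manuscript*

**Abstract:** The p-median problem on a network with $n$ nodes can be reduced, at a logarithmic loss, to the same problem on a random tree that shortens no distance and is drawn without looking at the customer weights. Tamir, Pérez-Brito, and Moreno-Pérez remarked that this approach extends to the p-centdian problem. We determine what it loses there. When center and median weights are arbitrary, the best ratio of the tree optimum to the network optimum that such a tree can guarantee with probability $1/2$ is $\Theta(p\log(2n/p^2))$ for $p\le\sqrt n$, and $\Theta(\sqrt n)$ for $\sqrt n\le p\le n/2$. The main tool is a new random tree. For every fixed set of servers, the largest factor by which it increases a customer's distance to the set has expectation $O(\sqrt n)$, while each pairwise distance grows by an expected factor of $O(\log^4 n)$. For trees that are also independent of $p$, the expected ratio is $\Omega(\sqrt n)$ in the worst case, even if distances may be shortened and the solution is evaluated in the network.

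## 1. INTRODUCTION

The centdian model of Halpern [7] measures a set of servers by combining the total and the maximum weighted distance of the customers. The p-centdian problem is NP-hard on general networks, and Tamir, Pérez-Brito, and Moreno-Pérez [12] solved it on trees in polynomial time. One motivation they gave for studying trees was the method of Bartal [2], in which the network is replaced by a random tree and the problem is solved on that tree. They observed that the method is available for the p-centdian as well as for the p-median, but they did not state its performance ratio.

The usual analysis does not supply one. It bounds the expected increase of each distance separately, which controls a sum but not a maximum. A single customer who is cut off from his server may determine the center objective. In this paper, we ask how well the method can perform on the p-centdian problem when the random tree is designed for that purpose. We keep the feature that makes the method a general reduction: the tree is drawn without knowledge of the demands.

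Let $G=(V,E)$ be a connected network with $n\ge4$ nodes, positive edge lengths, and distance function $d$. Each node $v$ is a customer with nonnegative weights $u_v$ and $w_v$. For a set $X$ of points of the network, put
$$C(X)=\max_{v\in V}u_v\,d(v,X),\qquad M(X)=\sum_{v\in V}w_v\,d(v,X),\qquad f(X)=C(X)+M(X).$$
Let $f^*$ be the minimum of $f$ over sets of at most $p$ points, which may be interior points of edges.

Let $T$ be a tree with positive edge lengths whose node set contains $V$. Write $f_T$ for the objective computed with the tree distance $d_T$. Let $X_T$ minimize $f_T$ over subsets of $V$ of size at most $p$, and put $f_T^*=f_T(X_T)$. The tree is *dominating* if $d_T\ge d$ on $V$. In that case,
$$f^*\le f(X_T)\le f_T^*,$$
and the method obtains its guarantee by bounding $f_T^*/f^*$.

Define the *performance ratio* $\alpha(n,p)$ as the infimum of the numbers $\alpha$ with the following property. Every network with $n$ nodes has a random dominating tree, whose distribution may depend on $G$ and $p$ but not on the weights, such that $\Pr[f_T^*\le\alpha f^*]\ge1/2$ for every choice of weights.

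For the median objective alone, the corresponding ratio is $O(\log n)$, by Fakcharoenphol, Rao, and Talwar [6]. On the other hand, every dominating tree for a cycle stretches some distance by a factor of $\Omega(n)$, as shown by Rabinovich and Raz [11]. The closest earlier work is that of Mendel and Naor [8] on maximum gradient embeddings. Their random tree never stretches a distance by more than $O(n)$. For each fixed node, the probability that some distance from that node is stretched by more than $\alpha$ is $O((\log n)/\alpha)$. A union bound over the servers gives
$$\alpha(n,p)=O(\min\{p\log n,\ n\}).$$
We know of no better earlier bound.

We prove that
$$\alpha(n,p)=\begin{cases}\Theta\big(p\log(2n/p^2)\big),&1\le p\le\sqrt n,\\[2pt] \Theta(\sqrt n),&\sqrt n\le p\le n/2.\end{cases}\tag{1}$$
Thus no polylogarithmic guarantee holds for all $p$, and the bound obtained from [8] is optimal when $p\le n^{1/2-\epsilon}$ for a fixed $\epsilon>0$. However, the ratio stops growing at $p=\sqrt n$, and its worst value is of order $\sqrt n$ rather than $n$.

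The upper bounds concern a quantity that does not involve the weights. For a nonempty $X\subseteq V$, define the *stretch of $X$* by
$$\sigma_T(X)=\max_{v\in V\setminus X}\frac{d_T(v,X)}{d(v,X)},$$
with $\sigma_T(V)=1$. We construct one random dominating tree with $\mathbb E\,\sigma_T(X)=O(\sqrt n)$ for every $X$, and with $\mathbb E\,d_T(x,y)=O(\log^4n)\,d(x,y)$ for every pair of nodes. The construction is given in Section 2 and analyzed in Section 3. Section 4 contains the lower bounds, including one for $f(X_T)$ that does not assume domination.

## 2. CONSTRUCTING THE RANDOM TREE

We first describe the idea. We select layers of auxiliary nodes, called hubs, and give each hub a random toll. Every customer takes a cheapest route through the layers to a common root, and these routes form the upper part of the tree.

Suppose that a customer uses a certain hub and has a server very near him, but no server in the vicinity uses that hub. Then the toll of the hub must lie in a short interval, just above the value at which the first such server would begin to use it. The interval is short regardless of the number of servers. We can therefore sum failure probabilities over hubs instead of servers, and only $O(\sqrt n)$ hubs need to be counted. Very close customers are kept together deterministically.

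The tolls resemble the random shifts of Miller, Peng, and Xu [9], and the threshold argument is in the spirit of the isolation lemma [10]. We make no attempt to optimize constants.

Fix integers $2\le k\le K\le n$, and put
$$m=K/k,\qquad \ell=\ln(1+m).$$
The main case is $k=K=\lceil\sqrt n\rceil$. Let $B(v,t)=\{x\in V\mid d(v,x)\le t\}$. Let $\kappa(v)$ and $\rho(v)$ be the least radii at which this ball contains at least $k$ and at least $K$ nodes, respectively. Then $0<\kappa\le\rho$, and both functions are 1-Lipschitz. All Lipschitz constants refer to $d$.

### 2.1. Contracting Close Pairs

We use a local form of a standard contraction; compare [2] and [8, Lemma 5]. For $0<\Delta\le\infty$, let $\kappa_\Delta=\min\{\kappa,\Delta\}$. Call two nodes $x,y$ *$\Delta$-close* if
$$d(x,y)\le\frac{\min\{\kappa_\Delta(x),\kappa_\Delta(y)\}}{16k}.$$
In the complete graph on $V$, give length $0$ to the $\Delta$-close pairs and length $d(x,y)$ to all other pairs. Let $D_\Delta$ be the resulting shortest path pseudometric. For $\Delta=\infty$, we simply say *close* and write $D$. Since $\kappa$ is 1-Lipschitz,
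$$\kappa(x),\ \kappa(y)\le17k\,d(x,y)\quad\text{if $x$ and $y$ are not close.}\tag{2}$$

**Lemma 2.1.** *For all $x,y\in V$,*
$$\tfrac34d(x,y)-\tfrac18\kappa_\Delta(x)\le D_\Delta(x,y)\le d(x,y).$$

*Proof.* The upper bound is clear. For the lower bound, divide a simple path from $x$ to $y$ into consecutive pieces. A piece that starts at $z$ ends at the first subsequent node whose distance from $z$ is at least $\kappa_\Delta(z)$, or at $y$ if there is no such node.

The edges of this piece start at distinct nodes at distance less than $\kappa_\Delta(z)$ from $z$. There are fewer than $k$ such nodes, and $\kappa_\Delta\le2\kappa_\Delta(z)$ at each of them. Hence the contraction shortens the piece by at most $\kappa_\Delta(z)/8$.

Let $t$ be the total original length of all pieces except the last. These pieces lose at most $t/8$. The last piece starts at a node $z$ with $\kappa_\Delta(z)\le\kappa_\Delta(x)+t$. The whole path therefore loses at most $t/4+\kappa_\Delta(x)/8$. Its original length is at least $\max\{t,d(x,y)\}$, and the bound follows. ∎

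### 2.2. Hubs and Tolls

We define sets of hubs $N_0,N_1,\ldots,N_L$. Each hub is a new copy of a node of $V$ and inherits the distances of that node. Hubs of different levels are regarded as different objects.

**Level 0.** Scan $V$ in nondecreasing order of $\kappa$. Select $v$ unless a previously selected node is within distance $\min\{2\kappa(v),\rho(v)/10\}$ of it. Then
$$d(v,N_0)\le\min\{2\kappa(v),\ \rho(v)/10\}\qquad(v\in V).\tag{3}$$
Moreover, the selected nodes $c$ with $2\kappa(c)\le\rho(c)/10$ have pairwise disjoint balls $B(c,\kappa(c))$. Since $\rho$ is at most the diameter of $V$, (3) implies $|N_0|\ge2$. For $c\in N_0$, put $s(c)=2\rho(c)$.

**Level 1.** Scan $V$ in nondecreasing order of $\rho$. Select $v$ unless a previously selected node is within distance $2\rho(v)$ of it. This is a density net in the sense of [4]. The balls $B(c,\rho(c))$, $c\in N_1$, are disjoint, so $|N_1|\le n/K$.

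**Higher levels.** Suppose that $j\ge1$ and $|N_j|\ge2$. For $c\in N_j$, let $s(c)$ be the distance to the nearest other hub of $N_j$. Properly two-color a minimum spanning tree of $(N_j,d)$, and let $N_{j+1}$ be a copy of the smaller color class. Each $c$ is incident in that spanning tree with an edge of length $s(c)$, so $d(c,N_{j+1})\le s(c)$.

Stop at the first $L\ge1$ with $|N_L|=1$, and call the last hub the *root*. We have $L=O(\log n)$ and
$$|N_j|\le2^{1-j}n/K\quad(j\ge1),\qquad d(c,N_{j+1})\le s(c)\quad(c\in N_j,\ 0\le j<L).\tag{4}$$

Travel becomes slightly cheaper at each level. Put $\lambda_L=1$ and, for $0\le j<L$,
$$\varepsilon_j=\frac1{(j+1)(j+2)}+\frac1{2L},\qquad\lambda_j=\lambda_{j+1}+\varepsilon_j.$$
Then $1\le\lambda_j\le3$, the $\varepsilon_j$ are decreasing, and $1/2\le\varepsilon_0\le1$. For $c\in N_j$ with $j<L$, define
$$a(c)=\varepsilon_js(c)/480,\qquad b(c)=37s(c)/\varepsilon_j.$$
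Note that
$$b(c)/a(c)=O(\varepsilon_j^{-2})=O\big(\min\{(j+2)^4,\ L^2\}\big).\tag{5}$$

The root has toll $0$. Every other hub has toll $\tau(c)=a(c)Q(U_c)$, where the $U_c$ are independent and uniform on $[0,1]$, and
$$Q(y)=\frac{\ln(1+ny)}{2\ln(1+n)}+\frac{\ln(1+my)}{2\ln(1+m)}.$$
The function $Q$ is an increasing bijection of $[0,1]$, so $0\le\tau(c)\le a(c)$. For $\mu\in\{m,n\}$, we have $1/Q'(y)\le2(y+1/\mu)\ln(1+\mu)$. Consequently, for every real $\theta$ and every $t>0$,
$$\Pr[\theta-t\le\tau(c)\le\theta]\le\frac{2t\ln(1+\mu)}{a(c)}\Big(\Pr[\tau(c)\le\theta]+\frac1\mu\Big).\tag{6}$$
Taking $\mu=m$, we see that $\tau(c)$ lies in any given interval of length $t$ with probability at most $4\ell t/a(c)$.

A *route* for a customer $v$ is a sequence $c_0,\ldots,c_L$ with $c_j\in N_j$. Its cost is
$$16D(v,c_0)+\sum_{j=0}^{L-1}\big(\tau(c_j)+\lambda_jd(c_j,c_{j+1})\big).$$
Routes starting at a hub are defined by dropping the earlier terms. Distinct routes from the same starting point contain different tolls. Ties therefore have probability zero, and we disregard them.

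The *father* $v^+$ of a customer is the first hub on his cheapest route. The father $c^+$ of a nonroot hub is the next hub on its cheapest route. To describe the fathers explicitly, let $\phi_L=0$ and
$$\phi_j(x)=\min_{c\in N_{j+1}}\{\lambda_jd(x,c)+\tau(c)+\phi_{j+1}(c)\}.$$
The function $\phi_j$ is $\lambda_j$-Lipschitz. The father of $x\in N_j$ attains this minimum, and $v^+$ minimizes $16D(v,c)+\tau(c)+\phi_0(c)$ over $c\in N_0$. In particular, close customers have the same father.

Call a customer $v$ *dense* if $\kappa(v)\le\rho(v)/240$. When $k=K$, no customer is dense.

**Lemma 2.2.**

(a) *Every nonroot hub $c\in N_j$ satisfies $\tau(c)+\lambda_jd(c,c^+)\le b(c)$.*

(b) *Every customer satisfies $d(v,v^+)\le\rho(v)/2$. Hence*
$$d(v,v^+)\le\rho(v)/2\le\rho(v^+)\le3\rho(v)/2.$$

(c) *If $v$ is dense, then $d(v,v^+)\le\rho(v)/48$, and fewer than $m$ hubs of $N_0$ are within this distance of $v$.*

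*Proof.* (a) Let $c'$ be a hub of $N_{j+1}$ nearest to $c$, and let $t=d(c,c^+)$. If $c^+=c'$, then $t\le s(c)$ by (4). Otherwise $s(c')\le d(c',c^+)\le2t$, and so $\tau(c')\le\varepsilon_jt/2$. Comparing the choices $c^+$ and $c'$ gives
$$\lambda_jt\le\lambda_js(c)+\varepsilon_jt/2+\lambda_{j+1}\big(t+s(c)\big).$$
In either case, $t\le12s(c)/\varepsilon_j$. Since $\lambda_j\le3$ and $\tau(c)\le s(c)/\varepsilon_j$, this proves (a).

(b) Let $c'$ be a hub of $N_0$ nearest to $v$, and put $t=d(v,v^+)$ and $t'=d(v,c')$. By (3), $\tau(c')\le\rho(c')/240\le\rho(v)/200$. Lemma 2.1 and the choice of $v^+$ give
$$12t-2\kappa(v)\le16D(v,v^+)\le16t'+\rho(v)/200+3(t+t').$$
Thus
$$9t\le2\kappa(v)+19t'+\rho(v)/200.\tag{7}$$
Substituting $\kappa(v)\le\rho(v)$ and $t'\le\rho(v)/10$ yields $t\le\rho(v)/2$. The other inequalities hold because $\rho$ is 1-Lipschitz.

(c) Substituting $t'\le2\kappa(v)$ and $\kappa(v)\le\rho(v)/240$ in (7) yields $t\le\rho(v)/48$. Any $c\in N_0$ within this distance of $v$ has $\kappa(c)\le\rho(v)/40$ and $\rho(c)\ge\rho(v)/2$, so $2\kappa(c)\le\rho(c)/10$. The balls $B(c,\kappa(c))$ of these hubs are therefore disjoint. Each has at least $k$ nodes, and all lie in $B(v,\rho(v)/2)$, which has fewer than $K$ nodes. ∎

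### 2.3. Completing the Tree

The *cell* of $c\in N_0$ is $V_c=\{v\in V\mid v^+=c\}$. Within each cell we use the random partitions of Calinescu, Karloff, and Rabani [3], as in [6, 8].

For each $\Delta\in\{\rho(c)/4,\rho(c)/8,\ldots\}$, choose a uniformly random order of $V$ and a radius $R$ uniform on $[\Delta/4,\Delta/2]$, independently of the tolls. Assign every node to the first node in the order that is within $D_\Delta$-distance $R$ of it. This defines a partition $\Pi_\Delta$ of $V$ that separates no $\Delta$-close pair. By Lemma 2.1, its parts have $d$-diameter at most $3\Delta/2$.

For $0<t\le\Delta/8$, the standard estimate for these partitions gives
$$\Pr[\Pi_\Delta\text{ splits }B(x,t)]\le\frac{8t}{\Delta}\ln\frac{|B(x,2\Delta)|}{|B(x,\Delta/8)|}.\tag{8}$$
We recall the argument. Let $\psi(R)=\ln|\{y\mid D_\Delta(x,y)\le R\}|$. The ball is not split if the first node within $D_\Delta$-distance $R+t$ of $x$ is within $D_\Delta$-distance $R-t$ of $x$. Given $R$, this fails with probability at most $\psi(R+t)-\psi(R-t)$. The average over $R$ is at most $(8t/\Delta)(\psi(\Delta)-\psi(\Delta/8))$, and Lemma 2.1 now gives (8).

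For distinct $x,y\in V_c$, let $\delta_c(x,y)$ be eight times the largest $\Delta$ for which $\Pi_\Delta$ separates them. This is an ultrametric with values at most $2\rho(c)$. Also, $\delta_c\ge d$. Indeed, if the largest separating scale is $\rho(c)/4$, then $d(x,y)\le2\rho(c)$ by Lemma 2.2(b). If it is a smaller scale $\Delta$, then $x$ and $y$ share a part of $\Pi_{2\Delta}$, so $d(x,y)\le3\Delta$.

Represent $\delta_c$ by a tree with root $c$ and leaf set $V_c$, with every leaf at distance $\rho(c)$ from $c$. Finally, join each nonroot hub $c\in N_j$ to $c^+$ by an edge of length $\tau(c)+\lambda_jd(c,c^+)$. This completes the tree $T$.

The edge from $c$ to $c^+$ has length between $d(c,c^+)$ and $b(c)$. Together with Lemma 2.2(b), this shows that $d_T(v,c)\ge d(v,c)$ for every hub $c$ above a customer $v$. Hence $T$ is dominating.

**Lemma 2.3.** *Fix the tolls, and let $x\in V_c$.*

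(a) *If $y$ is close to $x$, then $d_T(x,y)\le128k\,d(x,y)$.*

(b) *If $y\in V_c$, then $\mathbb E\,d_T(x,y)=O(\log n)\,d(x,y)$.*

(c) *If $\alpha\ge1088k$, the probability that some $y\in V_c$ has $d_T(x,y)>\alpha d(x,y)$ is at most $256\ell/\alpha$.*

*Proof.* (a) The two nodes lie in the same cell, and they are $\Delta$-close for all $\Delta\ge16k\,d(x,y)$.

(b) The expectation is at most $\sum_\Delta8\Delta\Pr[\Pi_\Delta\text{ separates }x,y]$. Scales below $8d(x,y)$ contribute $O(d(x,y))$. For the other scales apply (8). The logarithms telescope to at most $4\ln n$.

(c) Consider such a $y$, and let $\Delta=d_T(x,y)/8$. Then $\Pi_\Delta$ splits $B(x,8\Delta/\alpha)$. By (a), the nodes are not close, so (2) gives
$$\kappa(x)\le17k\,d(x,y)\le\alpha d(x,y)/64\le\Delta/8.$$
Also, $2\Delta\le\rho(c)/2<\rho(x)$. Sum (8), with $t=8\Delta/\alpha$, over the scales satisfying $\kappa(x)\le\Delta/8$. All the balls in the resulting logarithms have between $k$ and $K$ nodes. The logarithms therefore telescope to at most $4\ln m\le4\ell$. ∎

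## 3. BOUNDING THE PERFORMANCE RATIO

For a customer $v$ and a nonroot hub $c$, define the *threshold* $\theta(v,c)$ as follows. Take the least cost of a route for $v$ that avoids $c$, and subtract the least cost of a route for $v$ through $c$, with the toll $\tau(c)$ omitted. Then:

1. $\theta(v,c)$ does not depend on $\tau(c)$.
2. The hub $c$ is above $v$ in $T$ if and only if $\tau(c)<\theta(v,c)$.
3. $\theta(\cdot,c)$ is 32-Lipschitz, since the cost of a fixed sequence of hubs is 16-Lipschitz in $v$.

If $c$ is above $x$ but not above all of $B(x,t)$, then $\theta(x,c)-32t\le\tau(c)\le\theta(x,c)$. Conditioning on the other tolls and applying (6), we obtain, for $\mu\in\{m,n\}$,
$$\Pr[c\text{ is above $x$ but not above all of }B(x,t)]\le\frac{64t\ln(1+\mu)}{a(c)}\Big(\Pr[c\text{ is above }x]+\frac1\mu\Big).\tag{9}$$

### 3.1. Distances Between Pairs

**Theorem 3.1.** *For all $2\le k\le K\le n$ and all $x,y\in V$,*
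$$\mathbb E\,d_T(x,y)=O(\log^4n)\,d(x,y).$$

*Proof.* Lemma 2.3(b) bounds the contribution of the event that $x$ and $y$ share a cell. Otherwise, $d_T(x,y)$ is at most the sum of $2b(c)$ over the hubs $c$ that are above exactly one of them. Here we use $\rho(c)\le b(c)$ for $c\in N_0$.

Apply (9) to $x$ and to $y$, with $t=d(x,y)$ and $\mu=n$. Each level has at most $n$ hubs, and exactly one of them is above a given customer. By (5), a level therefore contributes $O(L^2\log n)\,d(x,y)$. There are $L=O(\log n)$ levels. ∎

### 3.2. Distances to a Set of Servers

**Theorem 3.2.** *Let $X\subseteq V$ be nonempty.*

(a) *For all $2\le k\le K\le n$ and all $\alpha\ge10^7k$,*
$$\Pr[\sigma_T(X)>\alpha]=O\Big(\frac{(|X|+n/K)\,\ell}{\alpha}\Big).$$

(b) *If $k=K=\lceil\sqrt n\rceil$, then $\mathbb E\,\sigma_T(X)=O(\sqrt n)$.*

*Proof.* Suppose that $\sigma_T(X)>\alpha\ge10^7k$. Choose $v\notin X$ and a nearest server $x\in X$ such that, with $r=d(v,x)$,
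$$d_T(v,X)>\alpha r.$$
By Lemma 2.3(a), $v$ and $x$ are not close. Hence
$$\kappa(v),\ \kappa(x)\le17kr.\tag{10}$$

*Case 1: $\alpha r\le2000\rho(x)$.* By (10), $\kappa(x)\le34000k\rho(x)/\alpha\le\rho(x)/240$, so $x$ is dense. One of the following events occurs:

- Some $y$ in the cell of $x$ has $d_T(x,y)>\alpha d(x,y)$.
- The ball $B(x,2000\rho(x)/\alpha)$ is not contained in the cell of $x$.

Fix a dense $x\in X$. The first event has probability $O(\ell/\alpha)$, by Lemma 2.3(c). For the second, Lemma 2.2(c) gives a fixed list of fewer than $m$ possible fathers $c$ of $x$. Each has $a(c)\ge\rho(c)/480\ge\rho(x)/960$. Summing (9) over the list, with $\mu=m$, gives $O(\ell/\alpha)$ again. Thus Case 1 has probability $O(|X|\ell/\alpha)$, and it is impossible when $k=K$.

*Case 2: $\alpha r>2000\rho(x)$.* For any customer $y$ and hub $c$, let $P(y,c)$ be the least cost of the initial part of a route from $y$ to $c$, excluding $\tau(c)$. Put
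$$h(y,c)=2\rho(y)+P(y,c).$$
This function does not depend on $\tau(c)$ and is 18-Lipschitz in $y$. If $c$ is above $y$, then $P(y,c)$ is attained along the cheapest route of $y$. Since $\rho(y^+)\le2\rho(y)$, we then have $d_T(y,c)\le h(y,c)$.

Let $c_0,\ldots,c_L$ be the cheapest route of $v$. By Lemma 2.2(b), $16D(v,c_0)\le8\rho(v)$ and $b(c_0)\le148\rho(c_0)\le222\rho(v)$. Therefore
$$h(v,c_j)\le232\rho(v)+\sum_{i=1}^{j-1}b(c_i)\qquad(1\le j\le L).\tag{11}$$
In the present case $\rho(v)\le r+\alpha r/2000$, and so $232\rho(v)+18r\le\alpha r/8$.

Let $j$ be the first index in $\{1,\ldots,L-1\}$ for which
$$b(c_j)>\frac{\alpha r}{8j(j+1)},\tag{12}$$
and let $j=L$ if there is none. Put $c=c_j$. The sum in (11) is at most $\alpha r/8$, so both $h(v,c)$ and $h(x,c)$ are at most $\alpha r/4$.

Let $R$ be the integer power of $2$ with $\alpha r/4\le R<\alpha r/2$, and define
$$X(c,R)=\{y\in X\mid h(y,c)\le R\}.$$
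This set contains $x$. The hub $c$ is above none of its members, since otherwise $d_T(v,X)\le2R<\alpha r$. In particular, $c$ is not the root. Hence (12) holds, and
$$R<4j(j+1)\,b(c).\tag{13}$$
Let $\theta^*(c,R)=\max\{\theta(y,c)\mid y\in X(c,R)\}$. The properties of the thresholds give
$$\theta^*(c,R)\le\tau(c)<\theta(v,c)\le\theta(x,c)+32r\le\theta^*(c,R)+128R/\alpha.$$

The two ends of this chain do not involve $v$ or $x$. For fixed $c$ and $R$, neither $X(c,R)$ nor $\theta^*(c,R)$ depends on $\tau(c)$. By (6), the probability that $X(c,R)$ is nonempty and $\tau(c)$ lies between the two ends is at most $512\ell R/(\alpha a(c))$.

Sum this bound over the powers of $2$ that satisfy (13). The sum is geometric, and by (5) it is $O(\ell j^6/\alpha)$. Summing over $c\in N_j$ and using (4), we find that Case 2 occurs with a given index $j$ with probability
$$O\Big(\frac{j^6}{2^j}\cdot\frac{\ell n}{K\alpha}\Big).\tag{14}$$
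Summation over $j$ completes the proof of (a).

For (b), only Case 2 is possible, and $\rho=\kappa$. We show that a large $\alpha$ forces a large index $j$. Let $c'_0,\ldots,c'_L$ be the cheapest route of $x$. Since $c_j$ is not above $x$, we have $c_i\ne c'_i$ for all $i\le j$. For $1\le i\le j$, put
$$W_i=r+d_T(v,c_i)+d_T(x,c'_i).$$
Then $s(c_i),s(c'_i)\le d(c_i,c'_i)\le W_i$. It follows that $b(c_i),b(c'_i)\le37(i+2)^2W_i$, and that
$$W_{i+1}\le75(i+2)^2W_i\qquad(1\le i<j).$$
By (10), and by (11) applied to both $v$ and $x$, we have $W_1=O(kr)$. Together with (12), these inequalities imply $\alpha\le k\,e^{\gamma j^2}$ for an absolute constant $\gamma$.

Now integrate (14), with $\ell=\ln2$ and $n/K\le\sqrt n$:
$$\mathbb E\,\sigma_T(X)\le10^7k+O(\sqrt n)\sum_{j\ge1}\frac{j^6}{2^j}\int_k^{ke^{\gamma j^2}}\frac{d\alpha}{\alpha}=10^7k+O(\sqrt n)\sum_{j\ge1}\frac{j^8}{2^j}=O(\sqrt n).\qquad∎$$

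### 3.3. Application to the p-Centdian Problem

**Theorem 3.3.** *The upper bounds in (1) hold. Moreover, every network has a random dominating tree, independent of $p$ and of the weights, such that for every nonempty $X\subseteq V$ with $|X|\le p$,*
$$\mathbb E\,f(X_T)\le\mathbb E\,f_T^*\le O(\sqrt n)\,C(X)+O(\log^4n)\,M(X).$$
*In particular, $\mathbb E\,f(X_T)=O(\sqrt n)f^*$.*

*Proof.* Move each point of an optimal network solution to a nearest node. This at most doubles the distance of every customer, so the resulting set $X^0\subseteq V$ satisfies $f(X^0)\le2f^*$. Hence
$$f_T^*\le f_T(X^0)\le2\sigma_T(X^0)f^*.$$

If $p\le\sqrt n$, take $k=\max\{2,p\}$ and $K=\lceil n/k\rceil$. Then $k\le K\le n$, $n/K\le2p$, and $\ell=O(\log(2n/p^2))$. By Theorem 3.2(a), $\sigma_T(X^0)=O(p\log(2n/p^2))$ with probability at least $1/2$.

For any $p$, the choice $k=K=\lceil\sqrt n\rceil$ gives $\mathbb E\,f_T^*=O(\sqrt n)f^*$, by Theorem 3.2(b). Markov's inequality yields the second upper bound in (1). For the displayed inequality in the theorem, use $f_T^*\le f_T(X)$. Bound the center term by Theorem 3.2(b) and the median term by Theorem 3.1. ∎

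The tree has $O(n)$ nodes. Scales below half the shortest edge length give partitions into singletons. Thus, given real arithmetic, logarithms, and uniform random numbers, the tree can be drawn in time polynomial in $n$ and in the logarithm of the ratio between the largest and smallest distances. The discrete algorithm of [12] then finds $X_T$ in $O(pn^4)$ time. That algorithm allows setup costs, which can be used to exclude the auxiliary nodes.

## 4. LOWER BOUNDS

Both lower bounds use only the center objective. They rest on the following form of an obstruction due to Rabinovich and Raz [11], for which we include a proof.

**Lemma 4.1.** *Let $H$ be a connected graph with unit edge lengths and no cycle shorter than $g$. Let $T$ be any tree containing the nodes of $H$. If the edges $xy$ of $H$ with $d_T(x,y)\le s$ contain a cycle, then some nodes $x,y$ of $H$ satisfy $d_T(x,y)\le s$ and $d(x,y)\ge g/3$.*

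*Proof.* Suppose that there are no such nodes. Whenever $d_T(x,y)\le s$, let $[x,y]$ be the edge set of the unique shortest path between $x$ and $y$ in $H$. We add edge sets modulo $2$. If $x,y,z$ are pairwise within tree distance $s$, then $[x,y]+[y,z]+[z,x]$ has even degrees and fewer than $g$ edges. It is therefore empty.

Consider a cyclic sequence $z_1,\ldots,z_t$ of nodes of $H$, with $t\ge3$, in which consecutive nodes are within tree distance $s$. Fix a node $o$ of $T$, and choose $z_i$ farthest from $o$. The four-point inequality for trees states that
$$d_T(z_{i-1},z_{i+1})+d_T(z_i,o)\le\max\{d_T(z_{i-1},z_i)+d_T(z_{i+1},o),\ d_T(z_i,z_{i+1})+d_T(z_{i-1},o)\}.$$
Hence $d_T(z_{i-1},z_{i+1})\le s$. We may thus delete $z_i$ without changing the sum of the paths between consecutive nodes. When two nodes remain, that sum is empty. But if we start with the given cycle, the sum is its edge set, a contradiction. ∎

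In particular, if $T$ is dominating, the edges of $H$ with tree distance less than $g/3$ form a forest.

### 4.1. Dominating Trees

**Theorem 4.2.** *The lower bounds in (1) hold, even when $w=0$ and all center weights are $0$ or $1$.*

*Proof.* By Erdős and Sachs [5], there is a constant $\beta>1$ such that, for every integer $g\ge3$, some connected 8-regular graph with at most $\beta^g$ nodes has no cycle shorter than $g$. Since $\alpha(n,p)\ge1$, we may assume that $n\ge8\beta^3$. Put
$$q=\min\Big\{p,\ \Big\lfloor\sqrt{n/(8\beta^3)}\Big\rfloor\Big\},\qquad g=\Big\lfloor\log_\beta\frac{n}{8q^2}\Big\rfloor\ge3.$$

Take such a graph, with $\nu\le\beta^g$ nodes, and replace each edge by a path of $q$ unit edges. The resulting graph $H$ has $4\nu q$ edges, $4\nu q-3\nu$ nodes, and no cycle shorter than $gq$. Take $q$ copies of $H$, which together have at most $n/2$ nodes. Add single nodes until there are $n$ nodes. Connect the copies and the single nodes in a row by edges of length $gq$.

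Choose an edge uniformly and independently in each copy. Give center weight $1$ to the ends of these edges and to $p-q$ of the single nodes. All other weights are zero. Then $f^*\le1$.

Fix a dominating tree, and call an edge of a copy *long* if its ends are at tree distance at least $gq/3$. By Lemma 4.1, each copy has at least $3\nu$ long edges. Some chosen edge is therefore long with probability at least
$$1-\Big(1-\frac3{4q}\Big)^q\ge1-e^{-3/4}>\frac12.$$
In that event, take both ends of this edge, one end of every other chosen edge, and the weighted single nodes. These are $p+1$ customers of weight $1$ at pairwise tree distance at least $gq/3$. Two of them share a server, so $f_T^*\ge gq/6$.

By averaging, for every distribution of dominating trees there is a choice of weights with $f^*\le1$ and $\Pr[f_T^*\ge gq/6]>1/2$. Thus $\alpha(n,p)\ge gq/6$. If $q=p$, this is $\Omega(p\log(2n/p^2))$. Otherwise it is $\Omega(\sqrt n)$, which suffices in both ranges of (1). ∎

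### 4.2. Arbitrary Trees

A tree could overestimate the optimal value and still suggest good locations. One could also allow it to shorten distances. The next theorem shows that neither possibility improves the expected ratio $O(\sqrt n)$ of Theorem 3.3.

**Theorem 4.3.** *For every $n\ge72$, there is a network with $n$ nodes having the following property. Let $T$ be any random tree containing $V$, not necessarily dominating, whose distribution is independent of $p$ and of the weights. Then there are $p$ and weights, with $w=0$ and $f^*>0$, for which*
$$\mathbb E\,f(X_T)=\Omega(\sqrt n)f^*,$$
*whichever optimal tree solution $X_T$ is returned.*

*Proof.* Let $g=\lfloor\sqrt{n/8}\rfloor\ge3$ and $\Lambda=n^5$. Take $8g$ cycles, each with $g$ unit edges, and add single nodes until there are $n$ nodes. Connect these pieces in a row by edges of length $\Lambda$.

To *pin* a node means to give it center weight $\Lambda$. Every $X\subseteq V$ with $f(X)<\Lambda$ contains all the pinned nodes. Weights not specified below are zero.

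Call $T$ *separated* if every tree distance between nodes of different cycles exceeds every tree distance between nodes of a common cycle.

*Case 1: $T$ is not separated with probability at least $1/2$.* Fix a tree that is not separated. Let $x',y'$ be nodes of different cycles whose tree distance $\eta$ is minimum. Some cycle $Z$ contains nodes $x,y$ with $d_T(x,y)\ge\eta$, and we may assume that $y'\notin Z$. If $x'\in Z$, rename as $y$ whichever of $x,y$ is farther from $x'$ in $T$, and set $x=x'$. In all cases, $d_T(x,y)\ge\eta/2$, and $x$ is the only member of $\{x,x'\}$ in $Z$.

Pin $x$ and $x'$, and put $u_y=3$, $u_{y'}=1$, and $p=|\{x,x'\}|+1$. There are $p+1$ customers of positive weight, so $f^*>0$. The set $\{x,x',y'\}$ shows that $f^*\le3g/2$, and the set $\{x,x',y\}$ shows that $f_T^*\le\eta$.

A feasible $X\subseteq V$ with $f(X)<\Lambda$ consists of the pinned nodes and one node in the cycle of $y'$. It has $d_T(y,X)\ge\eta/2$, and hence $f_T(X)>\eta$. Therefore $f(X_T)\ge\Lambda$.

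Some fixed quadruple $(x,y,x',y')$ arises in this way with probability at least $1/(2n^4)$. For its weights,
$$\mathbb E\,f(X_T)\ge\Lambda/(2n^4)=n/2\ge gf^*.$$

*Case 2: $T$ is separated with probability at least $1/2$.* We choose the instance at random. Independently in each cycle, choose a uniform node $y$, called its *client*, and one of two equally likely types:

- *Type I.* Pin the clockwise neighbor of $y$, and choose $u_y$ uniformly from $(1,2)$.
- *Type II.* Pin all nodes of the cycle at distance at least $g/3$ from $y$, and put $u_y=1$.

Let $p$ be the number of pinned nodes plus the number of cycles of type II. Then $f^*\le2$, and $f^*>0$ if some cycle has type I. A feasible $X\subseteq V$ with $f(X)<g/3$ consists of the pinned nodes and one additional node in each cycle of type II.

Fix a separated tree. Let $s_i$ be the largest tree distance between adjacent nodes of cycle $i$, and number the cycles so that $s_1\le\cdots\le s_{8g}$. Call cycle $i$ *stretched* if it has type I and its client is at tree distance $s_i$ from its pinned node. Call it *folded* if it has type II and its client is within tree distance $s_i$ of one of its pinned nodes. Each event has probability at least $1/(2g)$; for the second, this follows from Lemma 4.1. Thus, with probability at least $1-2e^{-2}>0.7$, some cycle $i>4g$ is stretched and some cycle $j\le4g$ is folded.

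Suppose that this happens. Let $Y$ be the largest weighted tree distance from a client of type I to the pinned node of its cycle. Then $Y>s_i\ge s_j$, and almost surely the maximum is attained by a unique client $y^*$. Since $T$ is separated, every feasible $X\subseteq V$ with $f(X)<g/3$ has $f_T(X)\ge Y$.

Now take the pinned nodes, the client $y^*$, and all clients of type II except the one in cycle $j$. This set is feasible and has tree cost less than $Y$. Consequently, $f(X_T)\ge g/3$.

By averaging, some instance with $0<f^*\le2$ has $\Pr[f(X_T)\ge g/3]\ge0.35$. For that instance, $\mathbb E\,f(X_T)\ge gf^*/20$. ∎

## 5. FINAL REMARKS

Theorem 3.2 does not refer to a particular objective. It gives an expected ratio of $O(\sqrt n)$ for minimizing any nonnegative, nondecreasing, positively homogeneous function of the distances $d(v,X)$, over any fixed family of nonempty subsets of $V$. The same distribution serves all such problems.

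For objectives between the median and the center, our two estimates can be combined. Fix $z\ge1$, and consider the objective $\big(\sum_vw_vd(v,X)^z\big)^{1/z}$. We have
$$d_T(v,X)^z\le\sigma_T(X)^{z-1}\,d(v,X)^{z-1}\,d_T(v,X).$$
Apply Markov's inequality to $\sigma_T(X)$ and to $\sum_vw_vd(v,X)^{z-1}d_T(v,X)$, each with failure probability $1/4$. By Theorems 3.1 and 3.2(b), the ratio of the tree optimum to the network optimum is $O\big(n^{(1-1/z)/2}\log^{4/z}n\big)$ with probability at least $1/2$.

Conversely, let $\sqrt n\le p\le n/2$, and use the weights of Theorem 4.2 as the $w_v$. Then $q=\Theta(\sqrt n)$ and the network optimum is at most $q^{1/z}$, while the tree optimum is at least $q/2$ with probability greater than $1/2$. Thus the exponent $(1-1/z)/2$ is best possible. For the sum of squared distances, the worst ratio is therefore $\sqrt n$, up to a polylogarithmic factor.

Our lower bounds concern demand-independent trees, and not the approximability of the problem. Algorithms that use the demands can do much better; see, for example, the constant-factor bicriteria algorithm of Alamdari and Shmoys [1] for the unweighted center and median objectives. The lower bounds also use the freedom to choose the center weights, and they do not cover the model in which every $u_v$ equals $1$.

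We leave two questions open. The first is whether $\log^4n$ in Theorem 3.1 can be replaced by $\log n$ while retaining Theorem 3.2(b). The second is whether the bound $O(\sqrt n)$ can be attained by a random spanning tree of the network.
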